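# Oscillations in DC networks with unknown loads: a converse of the Brayton–Moser theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brayton and Moser gave sufficient conditions under which a circuit cannot oscillate, whatever the characteristics of its nonlinear resistors. We determine exactly which networks with a lumped, stabilizable, reciprocal linear part have this property. The resistors may be arbitrary in number and slope, and may act on capacitor voltages, on inductor currents, or on both. Every bounded solution approaches the equilibria, for all characteristics, if and only if no choice of *linear two-terminal* resistors produces an oscillation (ideal sources are admitted as limiting characteristics). An equivalent condition is a passivity property with differentiated output. The equivalence fails without reciprocity.

For a DC network with RL branches and constant source voltages, every solution converges or collapses, for all ZIP-loads, if and only if the Brayton–Moser number is at most one. Otherwise some ZIP-loads produce a periodic solution, which need not be stable. Apart from one borderline case, we also determine when decentralized linear control can exclude oscillations for all loads.

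## 1 Introduction

The loads of a DC network are seldom known to its designer. They are commonly modelled as ZIP-loads, with constant impedance (Z), current (I) and power (P) components. The P component has negative incremental conductance and can sustain oscillations. It is therefore desirable to have guarantees that do not depend on the loads.

Cucuzzella, Kosaraju and Scherpen [1] discuss two ways of obtaining such guarantees. The first is the bound of Brayton and Moser (BM) [2, Theorem 3] on

$$\beta:=\|L^{1/2}R^{-1}\Gamma C^{-1/2}\|,\tag{1}$$

a number that depends only on the branch impedances, the capacitors and the topology. The second is a feedback that makes the network passive with the voltage derivative as output. It needs a converter at every bus and an upper bound on every P-load. It is also observed in [1] that suitable BM storage functions are hard to find.

Both approaches give sufficient conditions. This paper asks whether a different method could certify more networks for all loads. For reciprocal networks the answer is negative.

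### 1.1 Literature review

The load-independent theorems in [2] allow arbitrary resistors either on the capacitor side or on the inductor side. The criteria in [2], [4] that allow both involve the slopes of the resistors. Mixed potentials underlie power shaping [5], [6] and large-signal criteria for DC microgrids [7], [8]. They have recently been extended to memristor circuits [9]. Sufficient frequency-domain conditions for DC networks appear in [10], [11].

It is classical that a frequency inequality of Popov type excludes oscillations; see Moser [3] and [12]. The same inequality defines negative imaginary systems [13] and is related to counterclockwise dynamics [14]. We claim no novelty for this sufficiency argument.

Necessity is immediate for one nonlinear resistor. With several resistors, the oscillation must be produced by elements that are both static and uncoupled. The converse theorems in [15] use dynamic multivariable perturbations. The idea that reciprocity lets uncoupled terminations act like coupled ones is due to Youla [16], for passive dynamic terminations; see also [17]. We adapt it to resistors. For slopes restricted to an interval, linear tests do not decide nonlinear behaviour, as the counterexamples to Kalman's conjecture show [18].

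### 1.2 Main contributions

To the best of our knowledge, the following results are new.

1. *Exact criterion.* For a stabilizable reciprocal network of any finite order, linear two-terminal resistors and ideal sources decide whether any nonlinear resistors can cause oscillations (Theorem 1). Reciprocity cannot be omitted (Proposition 2).

2. *Necessity of passivity.* Nonoscillation is equivalent to a passivity property with differentiated output. If the corresponding frequency inequality is strictly violated and the internal modes are stable, some dynamic loads with that same property prevent convergence from almost every initial state (Theorem 3).

3. *Storage functions.* For circuits whose linear part has a nonsingular mixed potential, the BM family of storage functions suffices when all nonlinear resistors are on one side. It does not suffice when they are on both sides (Proposition 1).

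4. *DC networks.* The condition $\beta\le1$ is necessary and sufficient for each individual network, even if only ZIP-loads with nonnegative coefficients are allowed (Theorem 4). Under decentralized linear control, the threshold is the same number computed on the buses without a converter, the case of equality being left open (Theorem 5).

All necessity statements concern loads of unrestricted size.

### 1.3 Organization of the paper

Section 2 states the problem and Section 3 solves it. Section 4 treats DC networks with ZIP-loads, and Section 5 treats their control. Sections 6 and 7 contain examples and conclusions.

### 1.4 Notation

The diagonal matrix with diagonal $g$ is $[g]$, the identity is $\mathcal I$, and $\|x\|_D^2=x^\top Dx$. The conjugate transpose of $X$ is $X^\dagger$, and

$$\operatorname{Re}X=\tfrac12(X+X^\dagger),\qquad \operatorname{Im}X=\tfrac1{2j}(X-X^\dagger).$$

Matrix inequalities refer to definiteness. Note that $\operatorname{Im}X>0$ implies that $X$ is invertible. The principal submatrix on an index set $\mathcal A$ is $X_{\mathcal A}$. The Banach algebra of real $2\pi$-periodic functions $v$ with absolutely summable Fourier coefficients $\hat v_k$ is $\mathcal W$.

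## 2 Brayton–Moser framework

### 2.1 Preliminaries

Consider a topologically complete circuit with constant positive definite inductance and capacitance matrices $L$ and $C$. With $x=(I,V)$ and $Q=\operatorname{diag}\{-L,C\}$, its equations are

$$Q\dot x=\nabla\mathcal P(x),\qquad \mathcal P=\tfrac12x^\top Hx+\mathcal F(T_L^\top I)-\mathcal G(T_C^\top V).\tag{2}$$

The symmetric matrix $H$ describes the interconnection and the linear resistors. The content $\mathcal F$ and the co-content $\mathcal G$ describe the unknown resistors. We take $T=\operatorname{diag}\{T_L,T_C\}$ to have full column rank, by selecting a maximal independent set of resistor variables as ports.

Put $y=T^\top x\in\mathbb R^n$, $\Phi=\mathcal F+\mathcal G$ and $w=-\nabla\Phi(y)$. Let $\Sigma$ be diagonal, with entry $-1$ at inductor ports and $+1$ at capacitor ports. Then

$$Q\dot x=Hx+T\Sigma w.$$

The matrix $D^{-1}:=T^\top Q^{-1}T\Sigma$ is symmetric and positive definite. Complete $y$ by coordinates $z$ that annihilate $Q^{-1}T$. The linear part becomes

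$$D\dot y+Ky+Fz=w,\qquad \dot z=Az+By,\qquad D=D^\top>0.\tag{3}$$

Its immittance matrix and the imaginary part of that matrix are

$$Y(s)=sD+K+F(s\mathcal I-A)^{-1}B,\qquad N(\omega)=\operatorname{Im}Y(j\omega).$$

We study any system of the form (3), with state $x=(y,z)$, under the following assumption.

**Assumption 1** *(Reciprocity and stabilizability).* There is a diagonal matrix $\Sigma$ with entries $\pm1$ such that $\Sigma Y(s)=Y(s)^\top\Sigma$. The pair $(A,B)$ is stabilizable.

**Remark 1** *(Plausibility of Assumption 1).* Circuit (2) is reciprocal because $Y(s)^{-1}=T^\top(sQ-H)^{-1}T\Sigma$. Stabilizability is necessary for any load to give an exponentially stable equilibrium. It also implies that $[A\ \ B]$ has full row rank, so constant sources can be absorbed into $\Phi$ by shifting the state. The linear part need not be passive or stable.

### 2.2 Problem formulation

A *termination* consists of a set $\mathcal A$ of ports and a $C^2$ function $\Phi$, with

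$$w_{\mathcal A}=-\nabla\Phi(y_{\mathcal A}).$$

The other ports are *clamped*: $y_i$ is a fixed constant and $w_i$ is free. A clamped port is an ideal source, that is, a resistor of infinite slope. A termination is *linear* if $w_i=-g_iy_i$ with $g_i\in\mathbb R$ for $i\in\mathcal A$, and $y_i=0$ otherwise.

The network is *nonoscillating* if, for every termination, every solution that is bounded on $[0,\infty)$ approaches the set of equilibria.

**Objective 1** *(Exact criterion).* Characterize the nonoscillating networks.

## 3 Passivity properties

### 3.1 The converse theorem

Reciprocity enters through the following observation.

**Lemma 1** *(Real terminations).* Let $X$ be a complex matrix with $\Sigma X=X^\top\Sigma$, and let $\nu$ be an eigenvalue of $\operatorname{Im}X$. There are a corresponding eigenvector $v$, with support $\mathcal A$, and a real vector $g$ such that

$$(X_{\mathcal A}+[g])v_{\mathcal A}=j\nu v_{\mathcal A}.$$

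**Proof.** Since $\bar X=\Sigma X^\dagger\Sigma$, both $\operatorname{Re}X$ and $\operatorname{Im}X$ commute with the antilinear involution $\kappa v=\Sigma\bar v$. If $e$ is an eigenvector for $\nu$, one of $e+\kappa e$ and $j(e-\kappa e)$ is a nonzero eigenvector $v$ fixed by $\kappa$. The vector $(\operatorname{Re}X)v$ is then also fixed by $\kappa$.

The $i$-th entries of these two vectors are both real if $\Sigma_{ii}=1$, and both imaginary otherwise. Hence $g_i=-((\operatorname{Re}X)v)_i/v_i$ is real for $i\in\mathcal A$. The claim follows from $Xv=(\operatorname{Re}X)v+j\nu v$. ∎

We also use the following result of Willems [19, Theorems 4 and 5]. Let $\dot\xi=A_c\xi+B_c\eta$ be controllable. Let $\sigma(\xi,\eta)$ be a real quadratic form with $\sigma(0,\eta)=\|\eta\|_D^2$, $D>0$. Suppose that its Hermitian extension is nonnegative at $((j\omega\mathcal I-A_c)^{-1}B_c\eta,\eta)$ for all $\eta$ and all real $\omega$ for which the inverse exists. Then there are a quadratic form $S_c$ and a matrix $\Lambda_c$ such that

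$$\sigma-\dot S_c=\|\eta-\Lambda_c\xi\|_D^2,$$

and $A_c+B_c\Lambda_c$ has its spectrum in the closed left half-plane.

**Theorem 1** *(Converse Brayton–Moser theorem).* Let Assumption 1 hold. The following statements are equivalent.

(a) The network is nonoscillating.

(b) No linear termination has a nonconstant periodic solution.

(c) The matrix $A$ has no nonzero imaginary eigenvalue, and $N(\omega)>0$ for all $\omega>0$.

(d) There are a quadratic form $S(x)$ and a matrix $\Lambda$ such that all trajectories of (3) satisfy

$$\dot S=w^\top\dot y-\|\dot y-\Lambda x\|_D^2,\tag{4}$$

and the system

$$\dot y=\Lambda x,\qquad \dot z=Az+By\tag{5}$$

has no nonzero imaginary eigenvalue.

**Proof.** Clearly (a) implies (b).

*(b) implies (c).* Clamping all ports shows that $A$ has no nonzero imaginary eigenvalue. Thus $N$ is continuous on $(0,\infty)$. Moreover, $N(\omega)/\omega\to D$ as $\omega\to\infty$.

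If (c) fails, $N(\omega)$ is therefore singular for some $\omega>0$. Apply Lemma 1 to $X=Y(j\omega)$ with $\nu=0$. The linear termination given by $\mathcal A$ and $g$ has a sinusoidal solution in which $y$ has phasor $v$. This contradicts (b).

*(c) implies (d).* Use the controllability decomposition $z=(z_c,z_u)$, where $\dot z_u=A_uz_u$ and $A_u$ is Hurwitz. Put

$$\xi=(y,z_c),\qquad \eta=\dot y,\qquad \sigma=w^\top\dot y=\eta^\top(D\eta+Ky+Fz).$$

On $z_u=0$, the system with state $\xi$ and input $\eta$ is controllable. On phasors, the Hermitian extension of $\sigma$ equals $\omega\,y^\dagger N(\omega)y$. This is nonnegative for $\omega>0$, and for $\omega<0$ by conjugation. The quoted result gives $S_c$ and $\Lambda_c$.

Write $\eta'=\eta-\Lambda_c\xi$ and $\tilde A=A_c+B_c\Lambda_c$. For $S=S_c+\xi^\top Xz_u+z_u^\top Wz_u$ with $W$ symmetric,

$$\begin{aligned}\sigma-\dot S={}&\|\eta'\|_D^2+\xi^\top(X_0-\tilde A^\top X-XA_u)z_u\\&+\eta'^\top X_1z_u+z_u^\top(W_0-A_u^\top W-WA_u)z_u.\end{aligned}$$

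Here $X_0$ does not depend on $X$ or $W$, and $X_1,W_0$ do not depend on $W$. The spectra of $\tilde A$ and $-A_u$ are disjoint, so $X$ can be chosen to cancel the second term. A Lyapunov equation for $W$ then completes the square. This proves (4).

Suppose that (5) has an eigenvector $(y,z)$ with eigenvalue $j\omega$, $\omega>0$. Averaging (4) along the corresponding real solution gives $y^\dagger N(\omega)y=0$. Hence $y=0$, and then $z=0$, which is a contradiction.

*(d) implies (a).* Clamped ports have $\dot y_i=0$. Thus, for every termination,

$$\frac d{dt}(S+\Phi)=-\|\dot y-\Lambda x\|_D^2.$$

By LaSalle's principle, the limit set of a bounded solution consists of trajectories that are bounded on $\mathbb R$ and solve (5). Such trajectories are constant. ∎

**Remark 2** *(Passivity).* Identity (4) is a dissipation identity with output $\dot y$, of the type used in [1], [5], [6]. In general $S$ may be indefinite. If (3) with $w=0$ is asymptotically stable, then $S$ is nonincreasing along solutions that tend to zero. In that case $S\ge0$, and (4) is passivity in the usual sense.

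**Remark 3** *(A finite test).* Since $N(\omega)>0$ for large $\omega$, condition (c) requires only the spectrum of $A$ and the imaginary zeros of $\det(Y(s)-Y(-s)^\top)$. No search over multipliers is needed.

### 3.2 Finite resistors

Clamped ports are needed only when (c) fails marginally.

**Lemma 2** *(Change of sign).* Let Assumption 1 hold. Suppose that $A$ has no nonzero imaginary eigenvalue and that $N(\omega)\not\ge0$ for some $\omega>0$. There are a port $i$ and a continuous path

$$[0,1]\ni\theta\mapsto(\omega,g)\in\mathbb R_{>0}\times\mathbb R^n$$

with the following properties.

(i) The matrix $Y(j\omega)+[g]$, with row and column $i$ deleted, is invertible.

(ii) The Schur complement $h(\theta)$ of $Y(j\omega)+[g]$ onto its $(i,i)$ entry is purely imaginary, and $\operatorname{Im}h(0)<0<\operatorname{Im}h(1)$.

(iii) If $N(\omega)/\omega$ is strictly increasing, then $Y(jk\omega)+[g]$ is invertible for every integer $k\ge2$.

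**Proof.** Choose a minimal set $\mathcal A$ such that $N_{\mathcal A}(\omega)\not\ge0$ for some $\omega>0$. These frequencies form a bounded open set. Let $\omega_{\mathcal A}$ be its supremum.

Every proper principal block of $N_{\mathcal A}$ is positive semidefinite at all positive frequencies. Its determinant is a rational function that is positive for large $\omega$. We can therefore choose $\omega_1\in(\omega_{\mathcal A}/2,\omega_{\mathcal A})$ at which $N_{\mathcal A}\not\ge0$ and all proper principal blocks are positive definite.

Fix $i\in\mathcal A$. We first construct a path for $Y_{\mathcal A}$ along which the imaginary part of the Schur complement changes sign. If $\mathcal A=\{i\}$, take $g_i=0$ and increase $\omega$ from $\omega_1$ until $N_{ii}(\omega)>0$.

Otherwise keep $\omega=\omega_1$. The Schur complement of $N_{\mathcal A}$ onto $(i,i)$ is a negative number $-t$. Hence $N_{\mathcal A}+te_ie_i^\top$ is positive semidefinite and singular. Its proper principal blocks are positive definite, so its nonzero null vectors have full support. Lemma 1, applied to $Y_{\mathcal A}+jte_ie_i^\top$, gives real $g$ and such a vector $v$ with

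$$(Y_{\mathcal A}+[g])v=-jt\,v_ie_i.$$

The Schur complement is thus $-jt$. Now increase all $g_l$ with $l\ne i$ by a common amount. The block on $\mathcal A\setminus\{i\}$ remains invertible, since its imaginary part is positive definite. The Schur complement tends to $Y_{ii}+g_i$, whose imaginary part is positive. Stop once the sign has changed.

In both cases, set $g_l=1/r$ outside $\mathcal A$. As $r\to0^+$, the Schur complement of $Y(j\omega)+[g]$ onto $\mathcal A$ converges to $Y_{\mathcal A}(j\omega)+[g_{\mathcal A}]$, uniformly on compact sets of positive frequencies. For small $r$, property (i) and the change of sign therefore hold for the full matrix. Subtracting $\operatorname{Re}h(\theta)$ from $g_i$ gives (ii). The vector $g_{\mathcal A}$ remains bounded as $r\to0^+$.

For (iii), there is $k_0$, independent of $r$, such that $N(k\omega)>0$ along the path for $k\ge k_0$. For $2\le k<k_0$ we have $k\omega>\omega_{\mathcal A}$, so monotonicity gives $N_{\mathcal A}(k\omega)>0$. The same convergence then gives invertibility for small $r$. ∎

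**Theorem 2** *(Finite resistors suffice).* Under the hypotheses of Lemma 2, some linear termination without clamped ports has a nonconstant periodic solution.

**Proof.** The function $h$ vanishes somewhere on the path. At that point $Y(j\omega)+[g]$ is singular. ∎

### 3.3 Persistent oscillations

The preceding periodic solutions need not attract other solutions. A stronger conclusion holds if the loads may have dynamics that are themselves passive with differentiated output. Consider

$$w_i=-\gamma y_i-y_i^3+c_i\phi_i,\qquad \ddot\phi_i+d\dot\phi_i+k_i\phi_i=y_i,\tag{6}$$

where $d,k_i>0$ and $0\le c_i<\gamma k_i$. The nonnegative function

$$S_i=\tfrac\gamma2y_i^2+\tfrac14y_i^4-c_i\phi_iy_i+\tfrac{c_i}2(\dot\phi_i^2+k_i\phi_i^2)$$

satisfies $\dot S_i=-w_i\dot y_i-c_id\dot\phi_i^2$.

**Theorem 3** *(Persistent oscillations).* Let Assumption 1 hold and let $A$ be Hurwitz.

(i) If the network is nonoscillating, then for all loads (6) every bounded solution approaches the equilibria.

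(ii) If $N(\omega_0)\not\ge0$ for some $\omega_0>0$, there are loads (6) for which all solutions are bounded, but the initial states of convergent solutions form a set of measure zero.

**Proof.** *Part (i).* Apply LaSalle's principle to $S+\sum_iS_i$. Along trajectories in the limit set, $x$ is constant, as in Theorem 1. Each $\phi_i$ is then a bounded complete solution of a stable equation with constant input, and is also constant.

*Part (ii).* Choose $\gamma>0$ so large that $\operatorname{Re}Y(0)+\gamma\mathcal I>0$ and that $Z(s)=(Y(s)+\gamma\mathcal I)^{-1}$ exists at $j\omega_0$. At that point $\operatorname{Im}Z=-Z^\dagger NZ$ has an eigenvalue $\nu>0$. Lemma 1 gives $\mathcal A$ and real $g$ such that $j\nu$ is an eigenvalue of $Z_{\mathcal A}(j\omega_0)+[g]$.

Take $d=\varepsilon\nu/(2\omega_0)$. On $\mathcal A$ take $c_i=\varepsilon$ and $k_i=\omega_0^2-\varepsilon g_i$. Elsewhere take $c_i=0$ and $k_i=1$. The zeros near $j\omega_0$ of

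$$\det\big((s^2+ds+\omega_0^2)\mathcal I-\varepsilon[g]-\varepsilon Z_{\mathcal A}(s)\big)$$

are eigenvalues of the linearization at the origin. Substitute $s=j\omega_0+\varepsilon\mu$ and divide by $\varepsilon^{|\mathcal A|}$. As $\varepsilon\to0$, the result converges locally uniformly to

$$\det\big(j(2\omega_0\mu+\nu/2)\mathcal I-[g]-Z_{\mathcal A}(j\omega_0)\big).$$

This nonzero polynomial vanishes at $\mu=\nu/(4\omega_0)>0$. By Rouché's theorem, the linearization has an eigenvalue with positive real part for small $\varepsilon>0$.

Every equilibrium satisfies

$$y^\top\big(Y(0)+\gamma\mathcal I-\operatorname{diag}\{c_i/k_i\}\big)y+\sum_iy_i^4=0.$$

Hence the origin is the only equilibrium for small $\varepsilon$. By the centre-stable manifold theorem, the states that converge to it form a null set.

Finally, $\chi=(z,\phi,\dot\phi)$ obeys a Hurwitz linear system driven by $y$. For a suitable $P>0$ and a constant $c$,

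$$\frac d{dt}\big(\|\chi\|_P^2+\|y\|_D^2\big)\le-\|\chi\|^2+c\|y\|^2-2\sum_iy_i^4.$$

The right-hand side is negative outside a ball, so all solutions are bounded. ∎

### 3.4 The Brayton–Moser family of storage functions

For circuit (2), the classical method seeks a scalar $\lambda$ and a constant symmetric matrix $M$ such that

$$\mathcal P_A=\lambda\mathcal P+\tfrac12\nabla\mathcal P^\top M\nabla\mathcal P,\qquad Q_A=(\lambda\mathcal I+\nabla^2\mathcal P\,M)Q$$

satisfy $Q_A+Q_A^\top\le0$. Then $\dot{\mathcal P}_A=\dot x^\top Q_A\dot x\le0$. We do not require $Q_A$ to be invertible.

**Proposition 1** *(Reach of the BM family).* Let circuit (2) satisfy Assumption 1, with $H$ invertible.

(i) Suppose that $\Sigma=\pm\mathcal I$ and that the circuit is nonoscillating. Then $S+\Phi=\mathcal P_A$ and $Q_A+Q_A^\top\le0$ for a pair $(\lambda,M)$ independent of $\Phi$.

(ii) Suppose that $\Sigma$ has both signs and that $(A,B)$ is controllable. Then $(0,0)$ is the only pair for which $Q_A+Q_A^\top\le0$ for all linear two-terminal resistors.

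**Proof.** *Part (i).* Choose $\lambda=\mp1$, so that $\lambda\Sigma=-\mathcal I$. In the coordinates of (2), define $M$ by

$$S=\tfrac12x^\top(\lambda H+HMH)x.\tag{7}$$

Since $Q\dot x=Hx-\lambda Tw$,

$$\dot S-w^\top\dot y=\dot x^\top(\lambda\mathcal I+HM)Q\dot x+\lambda\dot x^\top HMTw.$$

Because $H$ is invertible, $\dot x$ and $w$ can be assigned independently. The expression is nonpositive and affine in $w$, so $MT=0$. Consequently $Q_A=(\lambda\mathcal I+HM)Q$ and $\nabla\mathcal P^\top M\nabla\mathcal P=x^\top HMHx$. Both claims follow.

*Part (ii).* Now $\nabla^2\mathcal P=H-T\Sigma[g]T^\top$. For each vector $p$, the number $p^\top Q_Ap$ is nonpositive and affine in $g$. Thus $(t_i^\top p)(t_i^\top MQp)=0$ for all $p$ and each column $t_i$ of $T$. This gives $MT=0$.

With $S$ defined by (7), all trajectories of the linear part then satisfy

$$\dot S+\lambda w^\top\Sigma\dot y=\dot x^\top Q_A\dot x\le0.$$

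Averaging along $y=e_i\cos\omega t$, for large $\omega$, gives $\lambda\Sigma_{ii}\le0$ for every $i$. Hence $\lambda=0$, and $S$ is nonincreasing for every input. By controllability $S$ is constant, so $M=0$. ∎

**Remark 4** *(The missing storage functions).* Content and co-content have opposite signs in $\mathcal P$, but the same sign in $S+\Phi$. Subsection 6.1 gives a nonoscillating circuit for which this difference matters.

### 3.5 The role of reciprocity

**Proposition 2** *(Failure without reciprocity).* There is a system (3), with two ports and Hurwitz $A$, that satisfies (b) but has a nonconstant periodic solution for two polynomial two-terminal resistors.

**Proof.** Let

$$f_1(y)=y+\delta(y^2+y^3),\qquad f_2(y)=y+\delta y^2,$$

and put $u_1^0=\cos t$ and $u_2^0=\cos2t+\cos3t$. For small $\delta$, the implicit function theorem gives a solution $\mathcal Y_i(u)\in\mathcal W$ of $\dot y+f_i(y)=u$, depending smoothly on $u$ near $u_i^0$.

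Expand to first order in $\delta$. The square and the cube of a sinusoid contain its second and third harmonics. The product of sinusoids of frequencies $2$ and $3$ contains frequency $1$. We can thus fix $\delta>0$ such that harmonics $2$ and $3$ of $\mathcal Y_1(u_1^0)$, and harmonic $1$ of $\mathcal Y_2(u_2^0)$, are nonzero.

Define

$$r_k(s)=\frac{\varepsilon s}{s^2+\varepsilon s+k^2},\qquad h_1=\frac{r_1q_1}{1+s},\qquad h_2=\frac{(r_2+r_3)q_2}{(1+s)^3},$$

where $q_1,q_2$ are real polynomials of degrees at most $1$ and $3$. For $u$ near $u^0$ and small $\varepsilon>0$, interpolation determines them uniquely from two requirements:

- $h_1\mathcal Y_2(u_2)$ agrees with $u_1^0$ in harmonic $1$;
- $h_2\mathcal Y_1(u_1)$ agrees with $u_2^0$ in harmonics $2$ and $3$.

Their coefficients are bounded and Lipschitz in $u$, uniformly in $\varepsilon$. At all other integer frequencies the filters are uniformly $O(\varepsilon)$. The map

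$$u\mapsto\big(h_1\mathcal Y_2(u_2),\,h_2\mathcal Y_1(u_1)\big)$$

therefore equals $u^0+O(\varepsilon)$ and has Lipschitz constant $O(\varepsilon)$. Its fixed point gives a nonconstant periodic solution of the network

$$Y(s)=\begin{bmatrix}s&-h_1(s)\\-h_2(s)&s\end{bmatrix},\qquad w_i=-f_i(y_i).$$

For $\omega\le1/2$ both filters are $O(\varepsilon\omega)$. For $\omega\ge1/2$ both are bounded and at least one is $O(\varepsilon)$. Hence, for small $\varepsilon$,

$$|h_1(j\omega)h_2(j\omega)|<\omega^2\le|(j\omega+g_1)(j\omega+g_2)|$$

for all $\omega>0$ and all real $g$. Clamping one port leaves the nonzero scalar $j\omega+g_i$, and clamping both leaves the stable filters. Thus (b) holds. ∎

## 4 DC power network

### 4.1 Model

We use the model of [1], but allow buses without a distributed generation unit (DGU):

$$L\dot I=-RI-\Gamma V+u,\qquad C\dot V=\Gamma^\top I-I_l(V).\tag{8}$$

The vector $I$ collects the filter and line currents. The matrices $L,R,C$ are positive and diagonal. The row of $\Gamma$ is $e_i^\top$ for a DGU at bus $i$, and $e_i^\top-e_l^\top$ for a line between buses $i$ and $l$. The network is connected and contains a DGU, so $\Gamma$ has full column rank.

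In this section $u=u^*$ is constant, positive on DGU branches and zero on lines. The ZIP-loads are

$$I_{li}(V_i)=G_iV_i+I_i^*+P_i/V_i,\qquad G_i,\ I_i^*,\ P_i\ge0.$$

System (8) has the form (3), with $y=V$, $z=I$, $\Sigma=\mathcal I$ and Hurwitz $A$. Moreover,

$$Y(s)=sC+\Gamma^\top(R+sL)^{-1}\Gamma,\qquad \frac{N(\omega)}\omega=C-\Gamma^\top L(R^2+\omega^2L^2)^{-1}\Gamma.\tag{9}$$

The last matrix is strictly increasing in $\omega>0$. Hence (c) is equivalent to $\beta\le1$. If $\beta>1$, then $N(\omega)\not\ge0$ for small $\omega$.

### 4.2 ZIP-loads

Every vector of slopes $g$ occurs at a positive equilibrium for some ZIP-loads. To see this, choose $\gamma>\max_i|g_i|$ and set

$$\bar V=(Y(0)+2\gamma\mathcal I)^{-1}\Gamma^\top R^{-1}u^*.$$

The inverted matrix is an irreducible nonsingular M-matrix, so $\bar V$ has positive entries. The loads

$$G_i=\frac{\gamma+g_i}2,\qquad P_i=\frac{\gamma-g_i}2\bar V_i^2,\qquad I_i^*=\gamma\bar V_i\tag{10}$$

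draw the currents $2\gamma\bar V_i$ at $\bar V$ and have slopes $g_i$ there.

**Theorem 4** *(Exactness of the BM bound).* For network (8) with $u=u^*$, the following statements are equivalent.

(i) $\beta\le1$.

(ii) For all ZIP-loads, every solution with positive initial voltages either converges to a steady state or collapses, in the sense that $\min_iV_i$ tends to zero in finite time.

(iii) No ZIP-loads produce a nonconstant periodic solution with positive voltages.

**Proof.** *(i) implies (ii).* Choose $p$ with $\Gamma^\top p=\mathbf 1$. While the voltages are positive,

$$\frac d{dt}\,\tfrac12\big(\|I+p\|_L^2+\|V\|_C^2\big)=-(I+p)^\top(RI-u^*)-\mathbf 1^\top V-V^\top I_l(V).$$

The right-hand side is negative outside a bounded set, so the solution is bounded. Consequently $C_i\dot V_i\le c-P_i/V_i$ for some $c>0$.

If $V_i$ ever falls below $P_i/c$, the solution collapses. A solution that does not collapse therefore exists for all positive times and stays away from the singularities of the loads. Extend the characteristics smoothly outside its range. By Theorem 1, its limit set is a connected set of equilibria.

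The equilibria satisfy $n$ quadratic equations with leading forms $V_i((Y(0)+[G])V)_i$. All principal minors of $Y(0)+[G]$ are nonzero, so these forms have no common complex zero other than the origin. The equations therefore have finitely many solutions, and the limit set is one point.

Clearly (ii) implies (iii).

*(iii) implies (i).* Suppose that $\beta>1$. Take the port $i$ and the path from Lemma 2; all three of its properties hold. Replace $g_i$ by $g_i+\delta$, where $|\delta|\le\delta_0$ and $\delta_0>0$ is small enough to preserve property (iii) of that lemma. Choose one $\gamma$ for this compact family, and define $\bar V$, $G$ and $P$ as in (10). We leave $I^*$ free.

We seek a solution

$$V(t)=\bar V+a\,v(\omega t),$$

where $a>0$ is small, $v\in\mathcal W^n$ has zero mean, and $(\hat v_1)_i=1$. The branch currents are the periodic response of the first equation in (8). The second equation is equivalent to

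$$(Y(jk\omega)+[g])\hat v_k+a\hat\rho_k=0\quad(k\ge1),\qquad I^*=\gamma\bar V-a^2\hat\rho_0,\tag{11}$$

where

$$\rho_l=\frac{P_lv_l^2}{\bar V_l^2(\bar V_l+av_l)}.$$

On bounded subsets of $\mathcal W^n$, the map $v\mapsto\rho$ is bounded and Lipschitz, uniformly for small $a$.

Omit for the moment the $i$-th equation with $k=1$. By Lemma 2, the other equations with $k\ge1$ can be written as

$$v=v^0+a\mathcal K\rho,$$

with a bounded linear operator $\mathcal K$. Both $v^0$ and $\mathcal K$ depend continuously on $(\theta,\delta)$, because $(Y(jk\omega)+[g])^{-1}=O(1/k)$ uniformly. For small $a$, the contraction principle gives a solution $v$ that is continuous in $(\theta,\delta)$ and uniformly bounded. The same $O(1/k)$ estimate shows that $v$ is $C^1$.

The omitted equation is

$$h(\theta)+\delta+O(a)=0.$$

For small $a$, its real part has opposite signs at $\delta=\pm\delta_0$, and its imaginary part has opposite signs at $\theta=0$ and $\theta=1$. The Poincaré–Miranda theorem gives a zero.

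Finally, define $I^*$ by (11). For small $a$, both $I^*$ and $V(t)$ are positive. This contradicts (iii). ∎

The loads in this construction may be large, and the periodic solution may be unstable or have low voltages. The bound is nevertheless close to necessary for a more modest requirement. Call a steady state with load slopes $g$ *statically stable* if $Y(0)+[g]>0$.

**Proposition 3** *(Statically stable steady states).* If $\beta\le1$, every statically stable steady state of (8) is exponentially stable. If $\beta>\sqrt2$, some ZIP-loads have a statically stable steady state that is unstable.

**Proof.** Let $\beta\le1$, and consider the linear terminations $g+t\mathbf 1$, $t\ge0$. None has a zero eigenvalue, and by Theorem 1 none has a nonzero imaginary eigenvalue. For large $t$ the stored energy is a strict Lyapunov function. The system is therefore also stable at $t=0$.

Now let $\beta>\sqrt2$. Each row of $\Gamma$ has at most two nonzero entries, so

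$$\beta^2\le2\max_i\frac1{C_i}\sum_k\Gamma_{ki}^2\frac{L_k}{R_k^2}.$$

Hence $Y_{ii}'(0)<0$ for some $i$. Choose $s_0>0$ and $g_i$ with $Y_{ii}(s_0)<-g_i<Y_{ii}(0)$. Take the other slopes so large that $Y(0)+[g]>0$. Since $Y(s_0)+[g]\not\ge0$, the matrix $Y(s)+[g]$ is singular for some $s\in(0,s_0)$. Realize these slopes by (10). ∎

## 5 Decentralized control

A *decentralized linear controller* determines $u_i-u_i^*$ by finite-dimensional linear feedback from the local filter current, $V_i$ and $\dot V_i$. Subtracting multiples of $V_i$ from the local states puts the closed loop in the form (3). We consider controllers for which its pair $(A,B)$ is stabilizable.

Such feedback changes only the diagonal of $Y$. The closed loop is therefore reciprocal, and Theorem 1 applies to it.

Let $\mathcal L$ be the set of buses without a DGU. Define $\beta_{\mathcal L}$ by (1), retaining only the columns of $\Gamma$ and the entries of $C$ indexed by $\mathcal L$. Set $\beta_{\mathcal L}=0$ if $\mathcal L$ is empty.

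**Theorem 5** *(Limits of decentralized linear control).*

(i) If $\beta_{\mathcal L}<1$, the feedback $u_i=u_i^*-k\dot V_i$ makes the network nonoscillating for all sufficiently large $k$.

(ii) If $\beta_{\mathcal L}>1$, no decentralized linear controller makes it nonoscillating.

(iii) Suppose that a decentralized linear controller makes the network nonoscillating. At every exponentially stable steady state with ZIP-loads, $\partial\bar V_i/\partial I_i^*<0$ for every bus $i$.

**Proof.** *Part (i).* The matrix $A$ remains Hurwitz. A DGU with filter parameters $R_{si},L_{si}$ adds

$$\frac{kR_{si}}{R_{si}^2+\omega^2L_{si}^2}$$

to the $i$-th diagonal entry of $N(\omega)/\omega$.

The matrix $N(\omega)/\omega$ in (9) is already positive definite above some frequency $\bar\omega$. Below $\bar\omega$ it is at least $C-\Gamma^\top LR^{-2}\Gamma$, whose block on $\mathcal L$ is positive definite. On that range, the added entries are at least a fixed positive multiple of $k$. A Schur complement argument gives (c) for large $k$.

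*Part (ii).* The controller does not change $N_{\mathcal L}(\omega)$, which has a negative eigenvalue for small $\omega$.

*Part (iii).* The matrix $Z=(Y+[g])^{-1}$ is symmetric, stable and strictly proper. On the positive imaginary axis, $\operatorname{Im}Z=-Z^\dagger NZ<0$. The Kramers–Kronig relation gives

$$Z(0)=-\frac2\pi\int_0^\infty\operatorname{Im}Z(j\omega)\,\frac{d\omega}\omega>0.$$

Finally, $\partial\bar V/\partial I^*=-Z(0)$. ∎

**Remark 5** *(Droop is unavoidable).* A decentralized linear controller cannot both exclude oscillations for all loads and exponentially stabilize a bus at a load-independent voltage. The controller in [1] achieves exact regulation by using a nonlinear gain and a bound on the P-loads.

## 6 Illustrative examples

### 6.1 Nonlinear resistors on both sides

Consider the circuit

$$C\dot v=-i-i_m-f_1(v),\qquad L\dot i=v_m-f_2(i),\qquad L_m\dot i_m=v_m,$$

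where $v_m=v-R(i+i_m)$. With $q=R^2+\omega^2L_m^2$,

$$N_{11}=\omega\Big(C-\frac{L_m}q\Big),\qquad N_{22}=\omega\Big(L+\frac{R^2L_m}q\Big),\qquad |N_{12}|=\frac{\omega^2L_m^2}q.$$

If $C<L_m/R^2$, then $N_{11}<0$ at low frequencies. Otherwise $N_{11}\ge\omega^3L_m^3/(R^2q)$, which gives $\det N>0$. The circuit is thus nonoscillating exactly when $C\ge L_m/R^2$.

In that case the function

$$U=\int_0^vf_1+\int_0^if_2+\frac{v^2+v_m^2}{2R}$$

is nonincreasing, since

$$\dot U=-L\dot i^{\,2}-\Big(C-\frac{L_m}{R^2}\Big)\dot v^2-L_m\Big(\frac{\dot v}R-\frac{v_m}{L_m}\Big)^2.$$

Neither of the one-sided theorems in [2] applies to this circuit.

### 6.2 DC network

Consider the four-bus ring of [1]. With constant inputs, the filter at bus 1 alone gives $\beta>90$. By Theorem 4, some ZIP-loads produce a periodic solution.

Now retain DGUs on a nonempty subset of the buses. The capacitance matrix minus the line contribution to $\Gamma^\top LR^{-2}\Gamma$ is approximately

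$$\begin{bmatrix}1.27&0.43&0&0.50\\0.43&0.55&0.92&0\\0&0.92&1.27&0.31\\0.50&0&0.31&0.89\end{bmatrix}\ \text{mF}.$$

Its block on $\{2,3\}$ has negative determinant. Deleting either bus 2 or bus 3 leaves a strictly diagonally dominant matrix. By Theorem 5, decentralized linear control can make this ring nonoscillating if and only if bus 2 or bus 3 has a DGU.

## 7 Conclusions and future works

For lumped stabilizable reciprocal networks, absence of oscillations for all resistive loads is decided by linear two-terminal terminations. It is equivalent to a passivity property with differentiated output. For DC networks with ZIP-loads of unrestricted size, the Brayton–Moser bound, with equality allowed, is exact on every network.

Several questions remain open. For loads with prescribed slope bounds, our criterion is in general only sufficient. We have not determined when static loads can produce an attracting oscillation. The case $\beta_{\mathcal L}=1$ of the control problem and the extension to distributed lines also remain to be studied.
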